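# Sampling Archimedean copulas in near-linear expected time under the sufficient nesting condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast samplers for exchangeable and nested Archimedean copulas are known for families whose frailty distributions can be simulated. We remove the dependence on the family. Every $d$-dimensional nested Archimedean copula whose generators are completely monotone and satisfy the sufficient nesting condition can be sampled exactly in expected time $O(\min\{hd,\ d\log^2 d\})$, where $h$ is the number of nesting levels. The constant is absolute, and the generators and their inverses are only evaluated at real points. Time is measured in the real-number model, where such an evaluation, an elementary operation or a uniform variate has unit cost. For a bounded number of levels, the order $d$ is optimal.

**Keywords**

Nested Archimedean copulas, exact simulation, uniformly fast algorithms, mixed Poisson processes

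## 1 Introduction

In large dimensions, Archimedean copulas are usually simulated through frailties. Marshall, Olkin (1988) draw a variable whose Laplace transform is the generator. For nested copulas, McNeil (2008) draws one further variable at each inner node, with Laplace transform $\exp(-V_0\psi_0^{-1}\circ\psi_1)$ given the parent's frailty $V_0$. The speed of both methods depends on the samplers available for these laws.

Hofert (2008) identified the inner laws for the families of Ali-Mikhail-Haq, Frank and Joe (Theorem 2.7 there). He also constructed a nestable class whose inner laws are exponentially tilted stable (Theorem 2.8 there). For other generators he proposed numerical Laplace inversion, an approximate method also studied by Ridout (2009).

Later work enlarged the list of tractable cases. Devroye (2009) samples tilted stable laws in uniformly bounded expected time. Hofert (2011) and Górecki, Hofert, Okhrin (2021) give algorithms for the classical families and for transformations of them. Hering, Hofert, Mai, Scherer (2010) build nested copulas from subordinators, and Chi (2012) samples many infinitely divisible laws with an explicit Lévy density. All these methods use information about the frailty beyond the values of its transform.

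Other methods rest on generator derivatives or on the radial distributions they determine; see McNeil, Nešlehová (2009) and, for hierarchical copulas, Mai (2019). Yang, Li (2026) make the conditional distribution method available for general nested copulas by automatic differentiation. Their bounds for a single density evaluation range from $O(d^2)$ to $O(d^3)$ for trees of fixed depth.

We show that linear time requires no knowledge of the frailties. For completely monotone generators satisfying the sufficient nesting condition, Theorem 2.1 gives expected time $O(d)$ for trees of bounded depth and $O(d\log^2d)$ for all trees. The bounds hold in the real-number model, uniformly over the generators. To our knowledge, no linear bound of this kind was available even for exchangeable copulas.

Several ingredients are borrowed. We replace a frailty by a Poisson process having that frailty as its rate, and split this process into clusters, one for each jump of a subordinator. This decomposition is familiar from the theory of random partitions, see James (2002) and Pitman (2003). Deciding a random comparison by successively sharper bounds is the series method of Devroye (1986), and exact generation from a black-box generating function goes back to Devroye (1991). Heavy paths are due to Sleator, Tarjan (1983). Our contribution consists of the two samplers and their generator-free time bounds.

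Section 2 states the result and prepares the tools. Section 3 treats trees of small depth and Section 4 treats arbitrary trees. Examples follow in Section 5 and concluding remarks in Section 6.

## 2 Nested Archimedean copulas and Poisson clusters

### 2.1 Setting and main result

Let $\Psi_\infty$ be the class of Laplace transforms of probability distributions on $(0,\infty)$, that is, of completely monotone generators. Consider a tree with root $o$ and leaves $1,\dots,d$, $d\ge2$, in which each internal node has at least two children. Write $d_v$ for the number of leaves in the subtree of $v$. Let $h$ be the largest number of internal nodes on a path from the root to a leaf.

Each internal node $v$ carries a generator $\psi_v\in\Psi_\infty$. Put $C_j(\mathbf u)=u_j$ for a leaf $j$, and
$$C_v(\mathbf u)=\psi_v\Big(\sum_{c\text{ child of }v}\psi_v^{-1}(C_c(\mathbf u))\Big),\qquad C=C_o .$$
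Exchangeable copulas have $h=1$. The partially and fully nested copulas of Hofert (2008) have $h=2$ and $h=d-1$, respectively.

For an internal child $c$ of $v$, let $g_c=\psi_v^{-1}\circ\psi_c$. This is an increasing bijection of $[0,\infty)$. The *sufficient nesting condition* asks that every $g_c'$ be completely monotone. For the root we put $g_o=1-\psi_o$, which also has a completely monotone derivative.

We work in the real-number model of Devroye (1986). Arithmetic, comparisons, truncation, elementary functions and independent uniform variates are exact and have unit cost. The same holds for an evaluation of $\psi_v$ or $\psi_v^{-1}$ at a real point. In this model, binomial variates can be generated in expected time bounded uniformly in both parameters, see Devroye (1986), Chapter X. All constants implied by $O(\cdot)$ below are absolute.

**Theorem 2.1**
Let all generators belong to $\Psi_\infty$ and satisfy the sufficient nesting condition. In the model above, Algorithms 3 and 4 both return a vector with distribution function exactly $C$. Moreover,

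(a) Algorithm 3 has expected running time $O\big(\sum_{v\text{ internal}}d_v\big)$, which is $O(hd)$;

(b) Algorithm 4 has expected running time $O(d\log^2d)$.

Writing the output takes $d$ steps, so Part (a) has the optimal order when $h$ is bounded.

Both correctness proofs use the identities behind the algorithm of McNeil (2008). For $V>0$ and an internal node $v$, set
$$G_v^V(\mathbf u)=\exp\big(-V\psi_v^{-1}(C_v(\mathbf u))\big)=\prod_{c\text{ child of }v}\exp\big(-V\psi_v^{-1}(C_c(\mathbf u))\big).\tag{1}$$
If $c$ is a leaf, its factor is the distribution function of $\psi_v(T)$, where $T\sim\mathrm{Exp}(V)$ is exponential with rate $V$. If $c$ is internal, then $e^{-Vg_c}$ is the Laplace transform of a variable $V'\in(0,\infty)$, see Feller (1971), Section XIII.4. The factor of $c$ then equals $\mathbb E\,G_c^{V'}(\mathbf u)$. Finally, $C=\mathbb E\,G_o^{V'}$ when $V'$ has Laplace transform $\psi_o$.

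### 2.2 Clusters

Let $g$ be one of the functions $g_v$. By Bernstein's theorem, there is a nonzero measure $\mu$ on $[0,\infty)$ such that
$$M_r(x):=(-1)^{r-1}g^{(r)}(x)=\int w^{r-1}e^{-xw}\,\mu(dw),\qquad r\ge1,\ x>0 .$$
Each $M_r$ either vanishes identically or is positive, nonincreasing and log-convex. We write $p_r(x)=x^rM_r(x)/r!$.

A *cluster born at* $\tau>0$ consists of the point $\tau$ and a Poisson process on $(\tau,\infty)$ whose random rate has law $e^{-\tau w}\mu(dw)/M_1(\tau)$. Its *size* at time $x\ge\tau$ is its number of points in $[\tau,x]$. This size equals $m\ge1$ with probability
$$\frac{(x-\tau)^{m-1}M_m(x)}{(m-1)!\,M_1(\tau)}.\tag{2}$$
Given its $m$ points up to time $x$, the rate has law $w^{m-1}e^{-xw}\mu(dw)/M_m(x)$. The cluster therefore gains $j\ge0$ points in $(x,x+\Delta]$ with conditional probability
$$\frac{\Delta^jM_{m+j}(x+\Delta)}{j!\,M_m(x)}.\tag{3}$$
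Given $j$, these points are independent and uniform on that interval.

**Lemma 2.2**

(a) Let $g=g_c$ with $c\ne o$, and let $S_1<S_2<\dots$ be a Poisson process of fixed rate $V>0$. Let independent clusters be born at the times $g^{-1}(S_i)$. Their union is a mixed Poisson process whose rate $V'$ has Laplace transform $e^{-Vg}$.

(b) Let $g=g_o$ and let $U$ be uniform on $(0,1)$. A single cluster born at $\psi_o^{-1}(U)$ is a mixed Poisson process whose rate $V'$ has Laplace transform $\psi_o$.

*Proof*
Let $f\ge0$ be continuous with compact support in $(0,\infty)$, and put $H(\tau)=\int_\tau^\infty(1-e^{-f(t)})\,dt$. The Laplace functional at $f$ of a cluster born at $\tau$ is
$$\Lambda_\tau=e^{-f(\tau)}g'(\tau+H(\tau))/g'(\tau).$$
Since $\tau+H(\tau)$ has derivative $e^{-f(\tau)}$,
$$\int_0^\infty g'(\tau)(1-\Lambda_\tau)\,d\tau=\big[g(\tau)-g(\tau+H(\tau))\big]_0^\infty=g(H(0)).$$
In (a), the birth times form a Poisson process with intensity $Vg'$, so the union has Laplace functional $e^{-Vg(H(0))}$. In (b), the birth time has density $g'$, so the functional is $1-g(H(0))$. In both cases this equals $\mathbb E\,e^{-V'H(0)}$, the Laplace functional of the asserted process. □

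### 2.3 Derivatives from function values

Log-convexity allows us to compute $M_r$ to any relative accuracy, with a number of operations that depends on neither $g$ nor the accuracy.

**Lemma 2.3**
Given $y>0$ and $\varepsilon\in(0,1)$, a number in $[(1-\varepsilon)M_r(y),M_r(y)]$ can be computed from values of $g$ in time $O(r)$. Such numbers for all $r\le n$ together can be computed in time $O(n\log(2n))$.

*Proof*
The difference quotient
$$D_r(y,\delta)=\delta^{-r}\sum_{i=0}^r(-1)^{i+1}\binom ri g(y+i\delta)$$
is the average of $M_r(y+\delta(t_1+\dots+t_r))$ over $\mathbf t\in[0,1]^r$. Hence
$$M_r(y+r\delta)\le D_r(y,\delta)\le M_r(y).$$
Let $n$ be the largest order requested. If $D_r(y,y)=0$, then $M_r\equiv0$ and we return $0$. For the other requested orders,
$$\frac{M_r(y/2)}{M_r(y)}\le Q_r:=\frac{D_r(y/4,\,y/(4n))}{D_r(y,y)}.$$
Let $Q$ be the maximum of $e$ and these $Q_r$, and choose $\delta=\varepsilon y/(2n\log Q)$. By convexity of $\log M_r$,
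$$\log\frac{M_r(y)}{M_r(y+r\delta)}\le\frac{2r\delta}{y}\log\frac{M_r(y/2)}{M_r(y)}\le\varepsilon .$$
So $D_r(y,\delta)$ has the required accuracy.

One quotient costs $O(r)$. The numbers $\delta^rD_r(y,\delta)/r!$, $r\le n$, form the convolution of the sequences $(-1)^{i+1}g(y+i\delta)/i!$ and $1/i!$. The fast Fourier transform gives them all in time $O(n\log(2n))$. □

## 3 Sampling in linear time for bounded depth

### 3.1 Doubling the time of one cluster

The first algorithm samples (3) with $\Delta=x$, for a cluster of size $m$ at time $x$. In particular, $M_m(x)>0$.

**Algorithm 1**

(1) Set $k=\lceil m/2\rceil$ and $l=m-k$. Use Lemma 2.3 to compute $B\in[M_k(x/2),2M_k(x/2)]$.

(2) Let $j$ be the number of failures before the $(l+1)$th success in independent trials with success probability $1/3$.

(3) Return $j$ with probability
$$\alpha_j=\frac{\sqrt{l+1}\,(3x/2)^{l+j}M_{m+j}(2x)}{(l+j)!\,B}.$$
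Otherwise go back to Step (2).

To carry out Step (3), draw a uniform variate $W$. For $i=1,2,\dots$, compute $\tilde\alpha\in[(1-2^{-i})\alpha_j,\alpha_j]$ by Lemma 2.3. Accept if $W\le\tilde\alpha$, reject if $W>\tilde\alpha+2^{-i}$, and otherwise increase $i$.

**Lemma 3.1**
Algorithm 1 samples (3) with $\Delta=x$. Its expected time, including the generation of $j$ uniform points afterwards, is
$$O\big(m\,p_k(x/2)/p_m(x)\big).$$

*Proof*
For $\lambda\ge0$ and $q\in\mathbb N_0$, Stirling's bound gives $\lambda^qe^{-\lambda}/q!\le(q+1)^{-1/2}$. Apply this with $\lambda=3xw/2$ and $q=l+j$, and integrate against $w^{k-1}e^{-xw/2}\mu(dw)$. This shows $\alpha_j\le1$.

The test in Step (3) is therefore correct. It remains undecided after stage $i$ with probability at most $2^{-i}$. Each stage costs $O(m+j)$, and $\mathbb Ej=2(l+1)\le2m$. Thus one iteration has expected cost $O(m)$, even if we charge it for $j$ uniform points.

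The probability of proposing and accepting $j$ is
$$\binom{l+j}{j}\frac{(2/3)^j}{3^{l+1}}\,\alpha_j=\frac{\sqrt{l+1}\,(x/2)^l}{3\,l!\,B}\cdot\frac{x^jM_{m+j}(2x)}{j!},$$
which is proportional to (3). Summing over $j$, an iteration succeeds with probability
$$\frac{\sqrt{l+1}\,(x/2)^lM_m(x)}{3\,l!\,B}\ \ge\ \frac{\sqrt{l+1}}{6\cdot2^{m}}\binom mk\frac{p_m(x)}{p_k(x/2)}\ \ge\ \frac{p_m(x)}{12\,p_k(x/2)}.$$
The last step uses $\binom mk\ge2^m/(2\sqrt{l+1})$. This follows from $\binom{2i}{i}\ge4^i/(2\sqrt i)$, $i\ge1$, together with $\binom{2l+1}{l+1}=\frac12\binom{2l+2}{l+1}$. Wald's identity completes the proof. □

The ratio $p_k(x/2)/p_m(x)$ can be arbitrarily large. However, the state $(m,x)$ is visited with intensity at most a multiple of $p_m(x)\,dx/x$, so the denominator cancels on average. This is the source of the uniform bound in Theorem 3.2.

### 3.2 The $n$th point of the union

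Fix $n\ge2$. In case (a) of Lemma 2.2, the input of the next algorithm consists of the first $n$ birth times $\tau_1<\dots<\tau_n$. In case (b), it is the single birth time $\tau_1$.

**Algorithm 2**

(1) Store the birth times as points. Set $x_i=\tau_i$ and $m_i=1$ for each cluster, and set $y=\tau_1$.

(2) While fewer than $n$ stored points lie in $(0,y]$, do the following.

  (i) For each cluster with $x_i<2y$ and $m_i<n$, call Algorithm 1 with $(m_i,x_i)$ to obtain $j$. Store $j$ independent uniform points in $(x_i,2x_i]$, and replace $(m_i,x_i)$ by $(m_i+j,2x_i)$.

  (ii) Double $y$.

(3) Return the $n$th smallest stored point.

**Theorem 3.2**
In both cases of Lemma 2.2, Algorithm 2 returns a variable distributed as $\Gamma_n/V'$, where $\Gamma_n$ is a sum of $n$ independent standard exponentials and is independent of $V'$. Its expected time is $O(n)$.

*Proof*
By (3) and Lemma 3.1, the stored points may be regarded as points of the union of clusters in Lemma 2.2. Let $N(y)$ count all points of this union in $(0,y]$.

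At each test in Step (2), every input cluster has $x_i\ge y$ or $m_i\ge n$. Each of the $n$ smallest points of the union belongs to an input cluster and is among the first $n$ points of that cluster. It has therefore been stored if it is at most $y$. So the loop continues exactly while $N(y)<n$, and the output is the $n$th point of the union. Lemma 2.2 gives its distribution.

We now bound the cost of the calls to Algorithm 1. A call in state $(m,x)$ requires $m<n$, $x<2y$ and $N(y)<n$. In particular, it requires $N(x/2)<n$. Also, $x=2^i\tau$ for some $i\ge0$, where $\tau$ is the birth time of the cluster.

Multiply (2) by $M_1(\tau)\,d\tau$, substitute $x=2^i\tau$, and sum over $i$. The result is
$$\sum_{i\ge0}m2^{-i}(1-2^{-i})^{m-1}\,p_m(x)\frac{dx}{x}\ \le\ 2\,p_m(x)\frac{dx}x,\tag{4}$$
because the $i$th coefficient is at most $2\int_{2^{-i-1}}^{2^{-i}}m(1-t)^{m-1}dt$.

Consider case (a). We use Mecke's formula, see Last, Penrose (2018), Chapter 4. It states that, for a Poisson process $\eta$ with intensity $\lambda$ and a measurable $F\ge0$,
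$$\mathbb E\sum_{\xi\in\eta}F(\xi,\eta-\delta_\xi)=\int\mathbb E F(\xi,\eta)\,\lambda(d\xi).$$
Apply it to the Poisson process of clusters. A call for one cluster requires that the other clusters have fewer than $n$ points in $(0,x/2]$. By Lemma 3.1 and (4), the expected cost of all calls is at most a constant times
$$\sum_{m<n}m\int_0^\infty Vp_{\lceil m/2\rceil}(x/2)\,\mathbb P(N(x/2)<n)\frac{dx}x\ \le\ 4\int_0^\infty\sum_{k<n}kVp_k(z)\,\mathbb P(N(z)<n)\frac{dz}z .$$
By (2), the numbers of clusters of size $k=1,2,\dots$ at time $z$ are independent Poisson variables with means $Vp_k(z)$. A second use of Mecke's formula gives
$$\sum_{k<n}kVp_k(z)\,\mathbb P(N(z)<n)\le\sum_{k\ge1}kVp_k(z)\,\mathbb P(N(z)+k<2n)=\sum_{r=1}^{2n-1}r\,\mathbb P(N(z)=r).$$
Since $N$ is mixed Poisson with a positive finite rate,
$$\int_0^\infty r\,\mathbb P(N(z)=r)\frac{dz}z=\mathbb E\int_0^\infty\frac{(V'z)^re^{-V'z}}{(r-1)!}\frac{dz}z=1,\qquad r\ge1.\tag{5}$$
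Hence the calls cost $O(n)$ on average.

In case (b), the birth time has density $M_1$, and $p_k(z)=\mathbb P(N(z)=k)$. Lemma 3.1 and (4) bound the expected cost by a constant times $\sum_{k<n}\int_0^\infty kp_k(z)\,dz/z$. By (5), this sum equals $n-1$.

It remains to account for bookkeeping. The birth times are sorted, so the clusters to be updated can be kept in a list that each cluster enters and leaves at most once. Points generated in the pass with value $y$ lie below $4y$, so each is inspected in at most two tests before it is counted. Every pass makes a call for the first cluster, for which $x_1=y$. Finally, the selection in Step (3) takes linear time. Thus the remaining work is linear in $n$ plus the number of calls and stored points. □

### 3.3 Passing through the tree

**Algorithm 3**

(1) Draw a uniform variate $U$. Run Algorithm 2 with $g_o$, $n=d$ and $\tau_1=\psi_o^{-1}(U)$, and call the result $R_o$.

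(2) Visit the internal nodes $v$ from the root downwards, and do the following.

  (i) Draw independent standard exponentials $E_1,\dots,E_{d_v}$, and set $T_i=R_vE_i/\sum_{i'}E_{i'}$.

  (ii) Divide the $T_i$ into consecutive blocks, one of length $d_c$ for each child $c$.

  (iii) If $c$ is a leaf and its block is $T$, set $U_c=\psi_v(T)$.

  (iv) If $c$ is internal, let $S_1<\dots<S_{d_c}$ be the partial sums of its block. Obtain $R_c$ from Algorithm 2 with $g_c$, $n=d_c$ and $\tau_i=\psi_c^{-1}(\psi_v(S_i))$.

(3) Return $(U_1,\dots,U_d)$.

*Proof of Theorem 2.1 for Algorithm 3*
We show by induction from the leaves that, if $R_v\sim\Gamma_{d_v}/V$ for a fixed $V>0$, then the output below $v$ has distribution function $G_v^V$.

Under this assumption the $T_i$ are independent $\mathrm{Exp}(V)$ variables, so the children produce independent outputs. A leaf produces its factor in (1). For an internal child $c$, Theorem 3.2 gives $R_c\sim\Gamma_{d_c}/V'$. By induction, the output below $c$ has distribution function $\mathbb E\,G_c^{V'}$, which is its factor in (1). This proves the claim. Since $R_o\sim\Gamma_d/V'$, where $V'$ has Laplace transform $\psi_o$, the full output has distribution function $C$.

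The bound of Theorem 3.2 does not depend on $V$, so it is preserved under mixing. Node $v$ thus contributes expected time $O(d_v)$. Each leaf is counted at most $h$ times in $\sum_vd_v$. □

## 4 Sampling in near-linear time for arbitrary depth

For a fully nested copula, Algorithm 3 takes time of order $d^2$, because it carries points one at a time through all levels. We now pass only counts between nodes. Individual work is then essentially confined to clusters of size at least two. A conservation identity bounds the total size of these clusters over the whole tree.

### 4.1 Passing counts across an edge

A *$V$-source* first delivers an $\mathrm{Exp}(V)$ variable. It then answers each query $\Delta\ge0$ with a variable that is Poisson with mean $V\Delta$ given the past. Queries may depend on earlier answers. Equivalently, the source reports the first point of a Poisson process of rate $V$, and then the counts in consecutive intervals of the requested lengths. In a *mixed source*, the rate is drawn once at the beginning and is not revealed.

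Each internal node $c\ne o$ has a *converter*, which receives a source as its input. Write $g=g_c$. When the input delivers its first value $T$, the converter delivers $a_c=g^{-1}(T)$. It sets its time to $x=a_c$ and stores one cluster of size one. It answers a query $\Delta>0$ as follows.

- It sends the query $g(x+\Delta)-g(x)$ to its input and receives an answer $K$.
- It increases the stored cluster sizes independently according to (3).
- It adds $K$ clusters, whose sizes $s\ge1$ are independent with probabilities
$$\frac{\Delta^sM_s(x+\Delta)}{s!\,(g(x+\Delta)-g(x))}.\tag{6}$$
- It replaces $x$ by $x+\Delta$ and returns the increase in total size.

The query $0$ has answer $0$. The converter of the root has no input. It starts from $a_o=\psi_o^{-1}(U)$ with $U$ uniform, and always uses $K=0$.

**Lemma 4.1**

(a) Fed by a $V$-source, the converter of $c\ne o$ acts as a mixed source whose rate has Laplace transform $e^{-Vg_c}$. The converter of the root acts as a mixed source whose rate has Laplace transform $\psi_o$.

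(b) Conditionally on the past, $\Delta$ and $K$, a query can be answered in expected time $O(1+\mathbb E\sum s\log s)$. The sum runs over all clusters whose size $s$ after the query is at least two.

*Proof*
For (a), realize the input by a Poisson process and form the clusters of Lemma 2.2. The first point of their union is $a_c$, and $K$ is the number of births in $(x,x+\Delta]$. Given the past and $K$, these birth times are independent with density proportional to $M_1$. Integrating (2) against this density gives (6). The older clusters evolve independently by (3). So the answers are distributed as the counts of the union in consecutive intervals, and Lemma 2.2 applies. The root is the case of a single cluster.

For (b), store only the number of clusters of size one, and keep the larger clusters in a list. Treat the old clusters of size one as one group, the new clusters as another, and each larger cluster as a group by itself.

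Consider a group of $n\ge1$ clusters. Their sizes after the query are independent with a common law $(q_s)_{s\ge s_0}$, given by (3) or (6). Here $s_0$ is the old size, or $1$ for new clusters. At stage $i\ge0$, Lemma 2.3 provides numbers
$$q_s^{(i)}\in\big[(1-4^{-i}/(2n))\,q_s,\ q_s\big],\qquad s_0\le s\le2^is_0,$$
in time $O(2^is_0\log(2^{i+1}s_0))$. Put $q_s^{(i)}=0$ for larger $s$ and for $i=-1$. By taking maxima, we may assume that $q_s^{(i)}$ is nondecreasing in $i$.

Lay intervals of lengths $q_s^{(i)}-q_s^{(i-1)}$ side by side in $(0,1)$, stage by stage, and label each by its $s$. The intervals labelled $s$ have total length $q_s$, so the label at a uniform point has the required law. Such a point needs stage $i+1$ with probability at most $\mathbb P(s>2^is_0)+4^{-i}/n$.

Stage $0$ has only the label $s_0$ and is computed once for the group. Draw the number of clusters not settled by it from the binomial law with parameters $n$ and $1-q_{s_0}^{(0)}$. Treat each of these separately, with a uniform point in $(q_{s_0}^{(0)},1)$. The expected time for the group is at most a constant times
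$$s_0\log(2s_0)+n\sum_{i\ge0}2^is_0\log(2^{i+2}s_0)\Big(\mathbb P(s>2^is_0)+\frac{4^{-i}}n\Big).$$
This is $O\big(s_0\log(2s_0)+n\,\mathbb E[s\log s;\ s>s_0]\big)$. At most two groups have $s_0=1$, and sizes never decrease. Summing over the groups proves (b). □

### 4.2 The algorithm

At each internal node, choose a child $c$ with maximal $d_c$ and call it *heavy*. The other children are *light*. There are $d-1$ light nodes. A light node has at most half as many leaves below it as its parent, so a path from the root contains at most $\log_2d$ light nodes.

To *start a node $c$ with value $u$*, follow heavy children from $c$ down to a leaf $j$. Mark all nodes on this path as started, and set $U_j=u$. For each internal node $v$ on the path, initialize its converter with $a_v=x_v=\psi_v^{-1}(u)$ and one cluster of size one. Mark each light child $c'$ of such a $v$ as *waiting*, with elapsed time $e_{c'}=0$.

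**Algorithm 4**

(1) Start the root with a uniform value.

(2) While some node is waiting, perform the following round.

  (i) Visit the started internal nodes $v$ from the bottom upwards. For each child $c$, set
$$\ell_c=\begin{cases}\max\{a_v,e_c\},&c\text{ waiting},\\ g_c(x_c+\Delta_c)-g_c(x_c),&c\text{ started and internal},\\ 0,&c\text{ a started leaf}.\end{cases}$$
  Put $\Delta_v=\sum_c\ell_c$.

  (ii) Set $K_o=0$ and visit the same nodes from the top downwards. Let the converter of $v$ answer the query $\Delta_v$, using $K=K_v$. Split its answer multinomially into shares $K_c$ for the children, with probabilities $\ell_c/\Delta_v$. If $\Delta_v=0$, all shares are zero.

  (iii) Consider each node $c$ that was waiting at the beginning of the round, and let $v$ be its parent. If $K_c=0$, increase $e_c$ by $\ell_c$. Otherwise draw a uniform variate $W$ and set $T_c=e_c+\ell_c(1-W^{1/K_c})$. Then $c$ stops waiting and is started with value $\psi_v(T_c)$.

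(3) Return $(U_1,\dots,U_d)$.

For an internal node $v$, let $\mathcal A_v$ be the part of the algorithm below the converter of $v$. It comprises the splitting at $v$ and all operations at the descendants of $v$. It receives from outside only $a_v$ and the answers to its queries $\Delta_v$. Its behaviour does not depend on the round in which $v$ is started. For the heavy child $c$ of $v$, we put $T_c=a_v$.

**Lemma 4.2**
Suppose that $\mathcal A_v$ is fed by a $V$-source. Then the children $c$ of $v$ are fed by independent $V$-sources with first values $T_c$. Further, $\mathcal A_v$ terminates almost surely, and its output has distribution function $G_v^V$.

*Proof*
By Poisson splitting, the shares $K_c$ in a round are independent Poisson variables with means $V\ell_c$, given the past. We may therefore realize the run by letting the children read separate independent Poisson processes of rate $V$. The heavy child reads a process with first point $a_v$.

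A waiting child reads its process in consecutive intervals of lengths $a_v,a_v,2a_v,4a_v,\dots$ until one is nonempty. The variable $1-W^{1/K_c}$ has the law of the minimum of $K_c$ uniforms. So $T_c$ may be identified with the first point of this process. It is $\mathrm{Exp}(V)$ and independent of $a_v$ and of the other children's processes. After being started, the child reads a fresh process. This proves the first assertion.

A leaf $c$ returns $\psi_v(T_c)$. An internal child $c$ has $a_c=g_c^{-1}(T_c)$, so by Lemma 4.1 (a), $\mathcal A_c$ is fed by a mixed source whose rate has Laplace transform $e^{-Vg_c}$. The other assertions now follow from (1) by induction from the leaves. □

Applying Lemmas 4.1 (a) and 4.2 from the root downwards shows that, in the full algorithm, every $\mathcal A_v$ is fed by a mixed source. Moment bounds that hold uniformly in a fixed rate $V$ therefore hold in the full algorithm.

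### 4.3 Running time

Let $\rho$ be the number of rounds. For a light node $c$, let $L_c$ be the number of rounds it waits, and let $Z_c\ge1$ be its share $K_c$ in the last of them. Put $Z=\sum_{c\text{ light}}Z_c$.

**Lemma 4.3**
We have $\|Z\|_4=O(d)$ and $\|\rho\|_2=O(\log d)$.

*Proof*
Let $c$ be a light child of $v$, and let $\mathcal A_v$ be fed by a $V$-source. By Lemma 4.2, $Va_v$ and $VT_c$ are independent standard exponentials. The last interval read by $c$ while waiting has length at most $\max\{a_v,T_c\}$. Given $a_v$ and $T_c$, the variable $Z_c-1$ is thus Poisson with mean at most $Va_v+VT_c$. Hence $\|Z_c\|_4=O(1)$, and Minkowski's inequality gives the first bound.

For $i\ge1$,
$$\mathbb P(L_c>i)=\mathbb P(T_c>2^{i-1}a_v)=\frac1{1+2^{i-1}}.$$
It follows that
$$\mathbb E\,2^{L_c/2}\le\sqrt2+2(\sqrt2-1)\sum_{i\ge1}2^{-i/2}<4.\tag{7}$$

Consecutive waiting times along a path may be dependent, so we separate them by parity. Fix a leaf $j$ below $v$. Number from the top the light nodes strictly below $v$ on the path to $j$. Let $Y_v'$ and $Y_v''$ be the sums of the $L_c$ over the odd-numbered and the even-numbered nodes, with $k_v'$ and $k_v''$ terms. We claim that, for every $V$-source,
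$$\mathbb E\,2^{Y_v'/2}\le4^{k_v'},\qquad \mathbb E\big[2^{Y_v''/2}\mid a_v\big]\le4^{k_v''}.\tag{8}$$
Both bounds then extend to mixed sources by conditioning on the rate.

We argue by induction up the path. Let $c$ be the child of $v$ on it. If $c$ is a leaf, its two sums are empty. If $c$ is internal, conditioning on $a_c$ is the same as conditioning on $T_c$.

If $c$ is heavy, the sums for $v$ and $c$ coincide and $T_c=a_v$, so (8) carries over from $c$ to $v$.

If $c$ is light, then $Y_v''=Y_c'$ and $Y_v'=L_c+Y_c''$. By Lemma 4.2, $(T_c,Y_c',Y_c'')$ is independent of $a_v$. So the first bound for $c$ gives the second bound for $v$. Moreover, $L_c$ is a function of $(a_v,T_c)$. Conditioning on this pair, the second bound for $c$ and (7) give the first bound for $v$. This proves (8).

At the root, the Cauchy–Schwarz inequality yields
$$\mathbb E\,2^{(Y_o'+Y_o'')/4}\le2^{k_o'+k_o''}\le d.$$
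Leaf $j$ is started after exactly $Y_o'+Y_o''$ rounds. A union bound over the leaves gives $\mathbb P(\rho>t)\le d^22^{-t/4}$, and hence $\|\rho\|_2=O(\log d)$. □

*Proof of Theorem 2.1 for Algorithm 4*
By Lemmas 4.1 (a) and 4.2, the output has distribution function $\mathbb E\,G_o^{V'}=C$.

For the running time, define the *excess* of a node as $\sum(s-1)$, summed over the sizes $s$ of its clusters. A newly started node has excess zero. In a round, the total size at $v$ grows by the answer of its converter, and the number of its clusters grows by $K_v$. Its excess therefore grows by
$$\sum_{c\text{ child of }v}K_c-K_v .$$
Sum this over the started internal nodes. The shares of started internal children cancel, and those of started leaves are zero. Only the shares of waiting nodes remain.

Consequently, the total excess in the tree never exceeds $Z$. The clusters of size at least two then have total size at most $2Z$, and their sum $\sum s\log s$ is at most $2Z\log(2Z)$.

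Apart from the converters, a round takes expected time $O(d)$, since each multinomial split can be done with one binomial variate per child. Whether a round takes place is determined by the earlier rounds. Lemma 4.1 (b) therefore bounds the total expected time by a constant times
$$\mathbb E\big[\rho\,(d+Z\log(2Z))\big]\le\|\rho\|_2\Big(d+\log(2d)\,\|Z\|_2+\frac{\|Z\|_4^2}{d}\Big).$$
Here we used $\log(2Z)\le\log(2d)+Z/d$. By Lemma 4.3, the right-hand side is $O(d\log^2d)$. □

## 5 Examples

### 5.1 Nested Joe copulas

Let $\psi_i(t)=1-(1-e^{-t})^{1/\vartheta_i}$ with $1<\vartheta_0<\vartheta_1$. The inner frailty of Theorem 2.7 (c) in Hofert (2008) is a sum of $V_0$ independent Sibuya variables, see Hofert (2011). Since $\mathbb EV_0=-\psi_0'(0+)=\infty$, direct summation has infinite expected time. The software described by Hofert, Mächler (2011) uses an approximation for large $V_0$.

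Algorithm 3 samples partially nested Joe copulas exactly in expected time $O(d)$. The constant does not depend on the parameters or on the number of sectors.

### 5.2 Tilted outer powers of an arbitrary generator

Let $\psi\in\Psi_\infty$, $\gamma\ge0$ and $\psi_i(t)=\psi((\gamma^{\vartheta_i}+t)^{1/\vartheta_i}-\gamma)$ with $1\le\vartheta_0\le\vartheta_1$, as in Theorem 2.8 of Hofert (2008). Then
$$g(t)=(\beta+t)^\alpha-\beta^\alpha,\qquad\alpha=\vartheta_0/\vartheta_1,\quad\beta=\gamma^{\vartheta_1}.$$
The rejection step proposed there for the inner frailty takes $\exp(V_0\gamma^{\vartheta_0})$ iterations on average. The algorithm of Devroye (2009) removes this cost, but a sampler for the root frailty is still needed for each choice of $\psi$.

Theorem 2.1 needs only the values of $\psi$ and $\psi^{-1}$. For $\alpha<1$, the law (3) at an inner node is negative binomial, with shape $m-\alpha$ and success probability $(\beta+x)/(\beta+x+\Delta)$, so it can also be drawn directly.

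## 6 Conclusion

For completely monotone generators satisfying the sufficient nesting condition, exact sampling takes linear expected time on trees of bounded depth and near-linear expected time on all trees. The bounds are uniform in the generators, and no frailty is ever generated.

These bounds count operations on real numbers. They do not describe bit complexity or behaviour in fixed precision, and we report no runtime experiments. The differences in Lemma 2.3 involve heavy cancellation, so an implementation needs multiple precision or another routine that gives relative error bounds for the derivatives. Where fast frailty samplers exist, as for nested Gumbel and Clayton copulas, they remain the simpler choice. We do not know whether the factor $\log^2d$ can be removed for arbitrary trees.
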